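# Faster than Either Source: Minimax Rates for Linear Regression with Symmetric Errors and a Large Dichotomized External Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study with $n$ continuous outcomes can often be supplemented by a much larger external sample that records only whether the outcome exceeds a cutoff. In linear regression with mean-zero errors, such a sample reduces the variance but leaves the rate at $n^{-1/2}$. We ask whether this barrier remains when the errors are symmetric or, more generally, have median zero. We show that it remains in exactly one direction of the coefficient space. Let $N$ be the total sample size, and let the error density have smoothness $s$ while depending arbitrarily on the covariates. With a known or parametric covariate density ratio, the minimax rate for the other directions is
$$\min\Big[\{n\log(eN/n)\}^{-1/2},\ (n^sN^{s+1})^{-1/(4s+3)},\ N^{-1/3}\Big].$$
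Whenever $n\ll N\ll n^3$, this is faster than the minimax rate of each source alone. We also find the exact rate when the density ratio is known only up to a given error. An explicit one-step estimator attains these rates and yields chi-squared confidence regions.

**Key words:** Data fusion; dichotomized outcome; maximum score; median regression; minimax rate; phase transition.

## 1. Introduction

Precise measurements are expensive, while binary status is routinely recorded in registries and surveys. A small study that measures body mass index, for example, may be accompanied by a huge database that records only who is overweight. The theory of data fusion usually measures the value of such a database by the reduction in an asymptotic variance (Li and Luedtke, 2023). When the sample sizes are very different, one may also ask whether the rate of convergence changes.

Wang, Ma and Zhao (2025) studied this design for the model $Y=\beta^\top X+\epsilon$, with $E(\epsilon\mid X)=0$ and unrestricted heteroscedasticity. They derived the efficient score and an estimator with a guaranteed gain over weighted least squares. In their Section 3.2 they observe that even a far larger external sample leaves the rate at $n^{-1/2}$, and they attribute this to the unidentifiability of the external model.

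Their normal and logistic working models, and one of their two simulation error families, are symmetric. We ask what happens if symmetry is actually assumed. The external model is then still unidentifiable, but it determines the hyperplane on which the regression function equals the cutoff (Manski, 1985). The maximum score estimator locates this hyperplane at rate $N^{-1/3}$ (Kim and Pollard, 1990; see Mukherjee, Banerjee and Ritov, 2019, for minimax bounds). One might therefore expect the combined rate to be $\min(n^{-1/2},N^{-1/3})$.

The true rate is faster. With a Lipschitz error density and $N=n^{3/2}$, each source alone gives $n^{-1/2}$, whereas the two together give $n^{-4/7}$. The reason is that, near the hyperplane, the dichotomized outcome almost equals the sign of the error. The target sample is needed only to estimate the small difference between the two.

Several lines of work are related.

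- Smoothed versions of maximum score improve on the cube-root rate using binary data alone (Horowitz, 1992; Chen, Gao and Wen, 2025). They need smoothness in the covariates, which we do not assume.
- Li and Li (2025) fuse exact or right-censored data with current status data. They obtain variance reductions at the root-$n$ rate for proportional sample sizes.
- Chen (2026) shows that some parameters of an exponential family inherit the rate of a massive auxiliary sample. Those parameters are estimable at that rate from the auxiliary sample alone.
- Rates faster than both single-source rates, called synergistic, were found in nonparametric regression by Zhou and Yang (2025), under singular covariate shift. Xiang, Zhou and Yang (2026) state a product rate for the case where one sample observes a function and the other its integral. This is the closest mechanism we know, since our two samples inform on a density and a distribution function.

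This paper makes three contributions. First, we find the minimax rate, with no logarithmic gap, for all sample sizes, every smoothness level and every accuracy of the covariate density ratio. Here synergy occurs for a finite-dimensional parameter that is already root-$n$ estimable, and it needs no covariate shift. Second, we attain the rate by a closed-form update that uses no working model for the error. Third, we obtain chi-squared inference, even when the update starts from the maximum score estimator. Section 2 describes the setting, Section 3 gives the results and Section 4 illustrates them. Proofs are in the Supplementary Materials at the end.

## 2. Problem Set-up

### 2.1 Parameter of interest and the two samples

The target data are $n$ independent copies of $(Y,X)$. The external data are $m\ge n$ further independent copies of $(Z,X)$, where $Z=1(Y\le c)$ and $c$ is known. Put $N=n+m$. In both populations
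$$Y=\beta^\top X+\epsilon,\qquad X=(1,X_-^\top)^\top\in\mathbb R^{d+1},\quad d\ge1,$$
and $\epsilon$ given $X=x$ has density $f(\cdot,x)$ and distribution function $F(\cdot,x)$. We write
$$\gamma=(c,0,\ldots,0)^\top-\beta,\qquad \rho=|\gamma|,\qquad \theta=\gamma/\rho,\qquad u=\gamma^\top x=c-\beta^\top x.$$
Then $\mathrm{pr}(Z=1\mid x)=F(u,x)$. The direction $\theta$ carries $d$ of the $d+1$ degrees of freedom of $\beta$. It determines the hyperplane $\beta^\top x=c$ and all ratios of slopes.

Fix $s>0$, let $j$ be the largest integer strictly below $s$, and put $s_1=\min(s,1)$. Define
$$\|g\|_s=\max_{0\le i\le j}\|g^{(i)}\|_\infty+\sup_{t\ne t'}\frac{|g^{(j)}(t)-g^{(j)}(t')|}{|t-t'|^{s-j}}.$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and fix $L\ge\|\phi\|_s+6$. The class $\mathcal P$ consists of the models satisfying the following conditions.

**(C1)** The target and external densities $f_t,f_e$ of $X_-$, taken with respect to the uniform distribution $\mu$ on the unit ball, lie in $[1/L,L]$.

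**(C2)** We have $\rho\in[1/L,L]$ and $\theta\in\Theta=\{(\vartheta_0,\vartheta_-):|\vartheta|=1,\ |\vartheta_0|\le|\vartheta_-|/2\}$.

**(C3)** For every $x$, $F(0,x)=1/2$, $f(0,x)\ge1/L$ and $\|f(\cdot,x)\|_s\le L$.

**(C4)** The ratio $w=f_t/f_e$ satisfies $\|\tilde w-w\|_\infty\le\eta$, for a given $\eta\in[0,1]$ and a given working ratio $\tilde w$ with values in $[L^{-2},L^2]$.

Condition (C2) makes the regression function cross the cutoff well inside the covariate range. Only measurability in $x$ is required of $f$, $f_t$ and $f_e$.

Let $\mathcal P_{\rm sym}\subset\mathcal P$ be the subclass in which each $f(\cdot,x)$ is even and has finite variance. This is a submodel of that of Wang et al. (2025). We prove upper bounds over $\mathcal P$ and lower bounds over $\mathcal P_{\rm sym}$, so the rates apply to both.

All limits are taken as $n\to\infty$, along arbitrary sequences of $m\ge n$, $\eta$, $\tilde w$ and models in $\mathcal P$. They are therefore uniform over the class.

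### 2.2 What each source achieves alone

Split each sample into halves. Let $\check\gamma$ minimize $\sum_i|Y_i-c+g^\top X_i|$ on the first target half, over vectors $g$ satisfying (C2). This is median regression (Koenker and Bassett, 1978). Put $\tilde\rho=|\check\gamma|$.

If $N\le n^{3/2}$, let $\tilde\theta=\check\gamma/\tilde\rho$. Otherwise let $\tilde\theta$ maximize $\sum_i(2Z_i-1)1(\vartheta^\top X_i>0)$ over $\Theta$, on the first external half. We call $\tilde\gamma=\tilde\rho\tilde\theta$ the pilot.

**Lemma 1.** *We have $|\tilde\rho-\rho|=O_p(n^{-1/2})$ and $|\tilde\theta-\theta|=O_p(r)$, where $r=\min(n^{-1/2},N^{-1/3})$.*

These rates are classical. We include a proof because we need them uniformly.

### 2.3 Research goal

Our goal is to determine how far the benchmark $r$ can be improved. The answer involves
$$\ell=\log\Big\{e+\frac{N}{n(1+\eta\sqrt n)}\Big\},\qquad \zeta_0=(N/n^3)^{s/(4s+3)},\qquad \zeta=\min(1,\eta+\zeta_0).$$
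We will show that the minimax rate for $\theta$ is
$$\delta=\min(\delta_1,\delta_2),\qquad \delta_1=(n\ell)^{-1/2},\qquad \delta_2=(\zeta/N)^{1/3}.\tag{1}$$
Since $(\zeta_0/N)^{1/3}=(n^sN^{s+1})^{-1/(4s+3)}$ and $\zeta_0\ge n^{-1/2}$, this has the order displayed in the abstract whenever $\eta\le n^{-1/2}$.

## 3. Proposed Estimator

### 3.1 Motivation

With $\tilde u=\tilde\gamma^\top x$,
$$E(Z-\tfrac12\mid x)-E\{1(Y\le c)-1(Y\le c-\tilde u)\mid x\}=F(u-\tilde u,x)-\tfrac12.\tag{2}$$
The right side is approximately $f(0,x)(\gamma-\tilde\gamma)^\top x$, so it reveals the error of the pilot. The first term on the left can be estimated from the external data. The second needs the target data, but its integrand has variance of order $|\tilde u|$, which vanishes on the pilot hyperplane.

This suggests two gains. Inverse-variance weighting produces the divergent integral $\int du/|u|$, and hence a logarithm. Very close to the hyperplane, the second term is the probability of a short interval. Smoothing in $Y$ estimates that probability better than counting does, which gives a polynomial gain. Neither step smooths in $x$.

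### 3.2 The estimator and its rate of convergence

Let the $d$ columns of $Q$ be an orthonormal basis of $\tilde\theta^\perp$. For tuning constants $r\le a\le b\le1$, put
$$V=\tilde\theta^\top X,\qquad T=Q^\top X,\qquad \omega=\frac{1(|V|\le b)}{a+|V|},\qquad \Lambda=\log(1+b/a).$$
Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,j$, and write $K_h=K(\cdot/h)/h$. For $h>0$ define the signed integral
$$D=\int_{c-\tilde u}^{c}K_h(t-Y)\,dt.$$
For $h=0$ let $D=1(Y\le c)-1(Y\le c-\tilde u)$.

Write $\mathbb P_t$ and $\mathbb P_e$ for averages over the second halves of the two samples. With $h_J=(na)^{-1/(2s+1)}$, set
$$\hat g=\mathbb P_e\{\tilde w\,\omega T(Z-\tfrac12)\}-\mathbb P_t(\omega TD),\qquad
\check J=\mathbb P_t\{\omega TT^\top K_{h_J}(c-\tilde u-Y)\}.$$
Obtain $\hat J$ from $\check J$ by raising any eigenvalue below $\kappa_0\Lambda$ to that value. The constant $\kappa_0=\kappa_0(d,L)>0$ is given in Section S.2. The one-step estimator is
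$$\hat\gamma=\tilde\gamma+Q\hat J^{-1}\hat g,\qquad \hat\theta=\hat\gamma/|\hat\gamma|,\qquad \hat\beta=(c,0,\ldots,0)^\top-\hat\gamma.\tag{3}$$
Updating a pilot on independent data is a standard device (Bickel, 1982). The gain comes from the choice of $\hat g$.

**Proposition 1.** *With the convention $b/0=\infty$, let*
$$S=\frac1\Lambda\Big\{\frac1{Na}+\frac{\min(\Lambda,b/h)}n\Big\}^{1/2},\qquad
B=\frac{b(\eta+h^s+n^{-1/2})}\Lambda+r\,(h_J^s+n^{-s_1/2}).$$
*Then $|\hat\theta-\theta|=O_p(S+B)$ and $|\hat\beta-\beta|=O_p(n^{-1/2}+S+B)$.*

We use two tunings.

**(I)** If $n(1+\eta\sqrt n)\le N\le n^{3/2}$, take $a=n/N$, $b=(1+\eta\sqrt n)^{-1}$ and $h=0$.

**(II)** If $N\le n^3$, take $a=b=(N\zeta^2)^{-1/3}$ and $h=\zeta^{1/s}$.

Assign the values $r$, $\delta_1$ and $\delta_2$ to the pilot, tuning (I) and tuning (II), respectively. The proposed estimator is the available candidate with the smallest value. This choice does not depend on the data.

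**Theorem 1.** *Over $\mathcal P$, the proposed estimator satisfies $|\hat\theta-\theta|=O_p(\delta)$ and $|\hat\beta-\beta|=O_p(n^{-1/2})$.*

**Remark 1 (Individual coefficients).** Since $\hat\gamma-\gamma=|\hat\gamma|(\hat\theta-\theta)+(|\hat\gamma|-\rho)\theta$, every unit vector $v$ satisfies
$$v^\top(\hat\beta-\beta)=O_p(\delta+|v^\top\gamma|\,n^{-1/2}).$$
In particular, a slope $\beta_i$ is estimated with error $O_p(\delta+|\beta_i|n^{-1/2})$. Effects far smaller than $n^{-1/2}$ can therefore be detected.

**Remark 2 (Estimated density ratio).** The proofs allow $\tilde w$ to be computed from the first halves, provided that $\|\tilde w-w\|_\infty=O_p(\eta)$. A root-$n$ consistent parametric fit gives $\eta=n^{-1/2}$ and costs nothing in rate.

### 3.3 Optimality

**Theorem 2.** *Let $\tilde w\equiv1$. There is $c_0=c_0(d,s)>0$ such that the following hold for all $1\le n\le m$, all $\eta\in[0,1]$ and all estimators $\bar\theta,\bar\rho$.*

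*(a) $\sup_{\mathcal P_{\rm sym}}\mathrm{pr}(|\bar\theta-\theta|\ge c_0\delta)\ge1/4$.*

*(b) $\sup_{\mathcal P_{\rm sym}}\mathrm{pr}(|\bar\rho-\rho|\ge c_0n^{-1/2})\ge1/4$.*

*(c) Over the class obtained from $\mathcal P$ by replacing median zero with mean zero, $\sup\mathrm{pr}(|\bar\theta-\theta|\ge c_0n^{-1/2})\ge1/4$.*

Thus $\delta$ is the minimax rate for the direction, and $n^{-1/2}$ is the minimax rate for the length. Part (c) confirms the observation of Wang et al. (2025) for every estimator in the mean-zero model.

Part (a) also gives the single-source limits. Taking $m=n$ shows that the target data alone cannot beat $n^{-1/2}$. Taking $n=1$ shows that the external data alone cannot beat $N^{-1/3}$, however large $s$ is.

**Remark 3 (The density ratio is essential).** For fixed $\eta>0$, formula (1) gives $\delta\asymp r$. All synergy is then lost, although the covariate distributions by themselves say nothing about $\beta$. This is an instance of the phenomenon described by Robins and Ritov (1997). Formula (1) also shows how accurate the ratio must be: $\delta_2$ keeps its order exactly when $\eta\lesssim\zeta_0$.

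### 3.4 Confidence regions

Write $\hat g=\sum_i\xi_i$, with one term for each observation in the second halves, and let $\hat\Omega=\sum_i\xi_i\xi_i^\top$. Define
$$\mathcal W(\vartheta)=(\hat g-\tilde\rho\hat JQ^\top\vartheta)^\top\hat\Omega^{-1}(\hat g-\tilde\rho\hat JQ^\top\vartheta).$$
Let $\mathcal C$ be the set of unit vectors $\vartheta$ with $\vartheta^\top\tilde\theta\ge1/2$ for which $\mathcal W(\vartheta)$ is at most a chosen quantile of $\chi^2_d$.

**Theorem 3.** *Suppose that one of the following holds.*

*(i) Tuning (I) is used and $\ell\to\infty$.*

*(ii) $\zeta\to0$, and tuning (II) is used with $a$ and $b$ multiplied by a factor $\nu\to0$ such that $\nu\ge\zeta^{2/3}$.*

*Then $\mathcal W(\theta)\to\chi^2_d$ in distribution, so $\mathcal C$ has the nominal asymptotic coverage. Its diameter is $O_p(\delta_1)$ in case (i) and $O_p(\nu^{-1/2}\delta_2)$ in case (ii).*

The factor $\nu$ may tend to zero arbitrarily slowly.

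## 4. Illustration of the Rates

Let $N=n^k$ and $\eta\le n^{-1/2}$. There are three phases:
$$\delta\asymp\begin{cases}(n\log n)^{-1/2},&1<k\le(2s+3)/(2s+2),\\ n^{-\{s+k(s+1)\}/(4s+3)},&(2s+3)/(2s+2)<k<3,\\ n^{-k/3},&k\ge3.\end{cases}$$
The table gives the power of $1/n$ in the minimax error for $\theta$. The entries are computed from (1), not simulated.

| $N$ | Better single source | Combined, $s=1$ | Combined, $s=2$ | Limit as $s\to\infty$ |
|---|---|---|---|---|
| $n^{5/4}$ | $1/2$ | $1/2$, with a logarithmic gain | $23/44$ | $9/16$ |
| $n^{3/2}$ | $1/2$ | $4/7$ | $13/22$ | $5/8$ |
| $n^2$ | $2/3$ | $5/7$ | $8/11$ | $3/4$ |
| $n^3$ | $1$ | $1$ | $1$ | $1$ |

The result can also be read from the side of the binary study. Continuous measurements begin to improve its rate as soon as their number is of larger order than $N^{1/3}$.

The results have three limitations. They concern rates and not optimal constants. The tuning uses $s$, $\eta$ and $L$. Finally, if the errors have mean zero but are skewed, the method does not in general estimate the mean regression coefficient.

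## Supplementary Materials

Constants in $\lesssim$ and $\asymp$ depend only on $d$, $s$ and $L$ unless stated otherwise. Note that $|X|\le\sqrt2$. By (C3), $f(t,x)\ge1/(2L)$ on a fixed neighborhood of $t=0$. Hence
$$\min(|t|,1)\lesssim|F(t,x)-\tfrac12|\le L|t|.\tag{S.1}$$

### S.1 Proof of Lemma 1

**Lemma S.1.** *There is $\kappa=\kappa(d,L)>0$ such that, in either population and for every $\vartheta\in\Theta$, the variable $V=\vartheta^\top X$ has density at most $1/\kappa$. Moreover, for each unit vector $q\perp\vartheta$ there is a sign $\varsigma$ such that*
$$\mathrm{pr}(\varsigma q^\top X\ge\tfrac12,\ V\in I)\ge\kappa|I|\quad\text{for all Borel }I\subset[-\tfrac15,\tfrac15].$$

*Proof.* Let $v=\vartheta_-/|\vartheta_-|$, and write $X_-=tv+X_\perp$ with $X_\perp\perp v$. Then $V=|\vartheta_-|(t-t_0)$, where $t_0=-\vartheta_0/|\vartheta_-|$. We have $|t_0|\le1/2$ and $|\vartheta_-|\ge2/\sqrt5$, so the density bound follows from (C1).

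If $|V|\le1/5$, then $|t|\le3/4$, and the slice of the ball at $t$ has radius at least $\sqrt7/4>5/8$. Write $q=(q_0,q_1v+q_\perp)$ with $q_\perp\perp v$, and change its sign if needed so that $q_0\ge0$. Orthogonality to $\vartheta$ gives $q_1=q_0t_0$. Therefore
$$q^\top X=q_0(1+t_0t)+q_\perp^\top X_\perp,\qquad 1+t_0t\ge5/8,\qquad q_0+|q_\perp|\ge2/\sqrt5.$$
A fixed positive fraction of each such slice satisfies $q_\perp^\top X_\perp\ge5|q_\perp|/8$. On that part, $q^\top X\ge(5/8)(2/\sqrt5)>1/2$. Now apply (C1). When $d=1$, we have $q_\perp=0$ and the slices are points. ∎

In particular, for every function $\varphi\ge0$,
$$E\{\varphi(V)(q^\top X)^2\}\ge\frac\kappa4\int_{-1/5}^{1/5}\varphi(v)\,dv.\tag{S.2}$$

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1). If a class of functions has envelope $G$ and bounded uniform entropy integral, then the expected supremum of its centered averages over $k$ observations is $\lesssim k^{-1/2}\|G\|_{L_2}$.

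Suppose that a population criterion deteriorates at least quadratically away from the truth. Suppose also that its increments within distance $t$ form such a class, with $\|G\|_{L_2}\lesssim t^p$ and $p<2$. By Markov's inequality, the empirical optimizer lies at a distance in $(t,2t]$ with probability $\lesssim k^{-1/2}t^{p-2}$. Summing over dyadic $t$ gives the uniform rate $k^{-1/(4-2p)}$.

For median regression, (S.1) gives $E(|\epsilon+t|-|\epsilon|\mid x)\gtrsim t^2$ for bounded $t$, and (C1) gives $E(XX^\top)\gtrsim I$. The criterion is Lipschitz in a finite-dimensional parameter, so $p=1$. Thus $|\check\gamma-\gamma|=O_p(n^{-1/2})$, and the length and direction of $\check\gamma$ converge at the same rate.

For maximum score, let $V=\theta^\top X$, and let $\mathcal D$ be the event that $V$ and $\vartheta^\top X$ have different signs. By (S.1) and the bounded density of $V$, the population criterion at $\vartheta$ falls short of its maximum by
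$$E\{|2F(u,X)-1|1_{\mathcal D}\}\gtrsim E(|V|1_{\mathcal D})\gtrsim\mathrm{pr}(\mathcal D)^2.$$
Write $\vartheta=\theta\cos\chi+q\sin\chi$, with $q\perp\theta$ a unit vector and $\chi\in[0,\pi]$. Then $\mathcal D$ contains the event
$$\{\varsigma q^\top X\ge\tfrac12,\ \ 0<-\varsigma V<\tfrac15\sin\min(\chi,\pi/2)\}.$$
Lemma S.1 gives $\mathrm{pr}(\mathcal D)\gtrsim|\vartheta-\theta|$, so the deterioration is quadratic. The increments within distance $t$ form a VC class with envelope $1(|V|\le\sqrt2t)$. Hence $p=1/2$ and the rate is $N^{-1/3}$. ∎

### S.2 Proof of Proposition 1

Condition on the first halves, and restrict to the event
$$|\tilde\theta-\theta|\le Mr,\qquad|\tilde\rho-\rho|\le Mn^{-1/2},\qquad\|\tilde w-w\|_\infty\le M\eta.$$
Its probability is arbitrarily close to one for large $M$. Constants may now depend on $M$. We write $E_t$ and $E_e$ for expectations in the two populations.

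Write $\gamma=\lambda\tilde\theta+Q\alpha$. Then $\alpha=\rho Q^\top(\theta-\tilde\theta)$, so $|\alpha|\lesssim r$. Also $|\lambda-\tilde\rho|\le|\gamma-\tilde\gamma|\lesssim n^{-1/2}$. We have
$$\tilde u=\tilde\rho V,\qquad u-\tilde u=(\lambda-\tilde\rho)V+\alpha^\top T.\tag{S.3}$$
Since $r\le a$, it follows that $|u|+|\tilde u|\lesssim a+|V|$. The bounded density of $V$ then gives, in both populations,
$$E\omega+E(\omega^2|V|)\lesssim\Lambda,\qquad E\omega^2\lesssim1/a,\qquad E\{\omega(|u|+|V|)\}+E(\omega^2V^2)\lesssim b.\tag{S.4}$$

Let $J=E_t\{\omega f(0,X)TT^\top\}$. By (S.2), its smallest eigenvalue is at least
$$\frac{\kappa}{2L}\log\Big(1+\frac b{5a}\Big)\ge\kappa_0\Lambda,\qquad\text{where }\kappa_0=\frac{\kappa}{10L}.$$

*Mean of $\hat g$.* Taylor's theorem gives $\|K_h*f(\cdot,x)-f(\cdot,x)\|_\infty\lesssim h^s$. Thus, for $h\ge0$,
$$E(D\mid x)=F(u,x)-F(u-\tilde u,x)+O(|\tilde u|h^s).$$
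Replacing $\tilde w$ by $w$ changes $E\hat g$ by $O\{\eta E_e(\omega|u|)\}=O(\eta b)$. After this replacement, both terms of $E\hat g$ are target expectations and $F(u,x)$ cancels. Hence
$$E\hat g=E_t[\omega T\{F(u-\tilde u,X)-\tfrac12\}]+O\{b(\eta+h^s)\}.$$
By (S.3) and (C3),
$$F(u-\tilde u,x)-\tfrac12=f(0,x)\alpha^\top T+O(n^{-1/2}|V|+r^{1+s_1}).$$
Using (S.4) and $r\le n^{-1/2}$, we obtain
$$|E\hat g-J\alpha|\lesssim\Lambda B.\tag{S.5}$$

*Variance of $\hat g$.* As a function of $Y$, $D$ has Lebesgue $L_1$ norm $\lesssim|\tilde u|$ and supremum $\lesssim\min(1,|\tilde u|/h)$. Since $f\le L$, this gives $E(D^2\mid x)\lesssim\min(|V|,V^2/h)$. By (S.4),
$$\sum_iE|\xi_i|^2\lesssim\frac1{Na}+\frac{\min(\Lambda,b/h)}n=\Lambda^2S^2.\tag{S.6}$$

*The matrix $\hat J$.* Because $|u-\tilde u|\lesssim n^{-1/2}$,
$$E\{K_{h_J}(c-\tilde u-Y)\mid x\}=\{K_{h_J}*f(\cdot,x)\}(u-\tilde u)=f(0,x)+O(h_J^s+n^{-s_1/2}).$$
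Each entry of $\check J$ has variance $\lesssim(nah_J)^{-1}=h_J^{2s}$. The matrix $\hat J$ is the Frobenius projection of $\check J$ onto a convex set containing $J$, so it is at least as close to $J$. Since $\Lambda\ge\log2$,
$$\|\hat J-J\|=O_p\{\Lambda(h_J^s+n^{-s_1/2})\}.\tag{S.7}$$

*Conclusion.* Put $\hat\alpha=\hat J^{-1}\hat g$. By (S.5) and (S.7),
$$\hat J(\hat\alpha-\alpha)=\hat g-\hat J\alpha=\hat g-E\hat g+O_p(\Lambda B).\tag{S.8}$$
Together with (S.6) and $\|\hat J^{-1}\|\lesssim1/\Lambda$, this gives $|\hat\alpha-\alpha|=O_p(S+B)$. The bound for $\hat\beta$ follows from $\hat\gamma-\gamma=(\tilde\rho-\lambda)\tilde\theta+Q(\hat\alpha-\alpha)$.

For the direction, $\lambda$ is positive and bounded away from zero for large $n$, and
$$|\hat\gamma-(\tilde\rho/\lambda)\gamma|=|\hat\alpha-(\tilde\rho/\lambda)\alpha|\lesssim|\hat\alpha-\alpha|+rn^{-1/2}.$$
Here $rn^{-1/2}\le B$ and $|\hat\gamma|\ge1/L$. Normalizing the two vectors gives $|\hat\theta-\theta|=O_p(S+B)$. ∎

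### S.3 Proof of Theorem 1

*Tuning (I).* Here $r\le n^{-1/2}\le a\le b\le1$ and $\Lambda\asymp\ell\lesssim\log n$. Since $Na=n$, we have $S\lesssim(n\Lambda)^{-1/2}$. Further, $b(\eta+n^{-1/2})=n^{-1/2}$ and $na\ge\sqrt n$. Hence
$$\Lambda B\lesssim n^{-1/2}\big[1+\{n^{-s/(4s+2)}+n^{-s_1/2}\}\log n\big]\lesssim n^{-1/2}.\tag{S.9}$$
Thus $S+B\lesssim\delta_1$.

*Tuning (II).* Since $n\le N\le n^3$, we have $\zeta\ge\eta$ and $1\ge\zeta\ge\zeta_0\ge n^{-2s/(4s+3)}\ge n^{-1/2}$. Therefore $r\le N^{-1/3}\le a\le1$. Direct calculation gives
$$(Na)^{-1/2}=a\zeta=\delta_2,\qquad na\,\zeta^{2+1/s}=(\zeta/\zeta_0)^{(4s+3)/(3s)}\ge1.\tag{S.10}$$
The last inequality implies $(nh)^{-1}\le a\zeta^2$ and $h_J^s\le\zeta$. So $S\lesssim\delta_2$ and $B\lesssim a\zeta+rn^{-s_1/2}$. Finally, $2s/(12s+9)\le s_1/2$ gives $n^{-s_1/2}\le\zeta^{1/3}$, so that $rn^{-s_1/2}\le\delta_2$. Thus $S+B\lesssim\delta_2$.

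*Choice among the candidates.* Let $\delta_*\le r$ be the smallest value of an available candidate. By Lemma 1 and Proposition 1, it remains to show that $\delta_*\lesssim\delta$.

We always have $\delta_*\le\delta_2$. Indeed, either (II) is available, or $N>n^3$ and $\delta_2=N^{-1/3}\ge r$.

We next compare $\delta_*$ with $\delta_1$. If (I) is available, then $\delta_*\le\delta_1$. If $N<n(1+\eta\sqrt n)$, then $\ell\le\log(e+1)$ and $r\lesssim\delta_1$. In the remaining case $N>n^{3/2}$, put $y=N/(\eta n^{3/2})\ge1$. Then
$$\frac{\delta_2}{\delta_1}\le\sqrt{n\ell}\,\{(\eta/N)^{1/3}+(\zeta_0/N)^{1/3}\}\le\frac{\sqrt{\log(e+y)}}{y^{1/3}}+\frac{\sqrt{\log(e+N)}}{N^{s/(12s+9)}}\lesssim1,$$
where the first term is absent if $\eta=0$. ∎

### S.4 Proof of Theorem 2

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose that two laws of the data, or two mixtures of such laws, have parameter values at least $2t$ apart and total variation distance at most $1/2$. Then every estimator errs by at least $t$ with probability at least $1/4$ under some component law.

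Write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Total variation is at most $d_H$, and $d_H^2$ is subadditive over products. Constants in this section depend only on $d$ and $s$.

Fix a smooth even function $\psi$, supported in $[-4,4]$, with $\psi=1$ on $[-2,2]$ and $\int\psi=0$. For $0<H\le1$ let
$$g_{A,H}(t)=\phi(t)+A\psi(t/H).$$
There is $\varepsilon_0>0$ such that, if $|A|\le\varepsilon_0H^s$, then $g_{A,H}$ is an even density with $g_{A,H}\ge\phi/2$ and $\|g_{A,H}\|_s\le\|\phi\|_s+1$. It therefore satisfies (C3). Its distribution function equals $\Phi(t)+At$ for $|t|\le2H$. The triangle inequality and the bound $d_H^2(\phi,g)\le\int(g-\phi)^2/\phi$ give
$$d_H^2\{\phi,\,g_{A,H}(\cdot+\Delta)\}\lesssim\Delta^2+A^2H.\tag{S.11}$$

In all three parts, the null model has $f_t=f_e=1$, standard normal errors and $\gamma=(0,1,0,\ldots,0)^\top$. Let $P_0$ be the law of the data under this model. From now on $u$ denotes the first coordinate of $X_-$. Under $\mu$ it has a bounded density on $[-1,1]$.

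**Part (a).** Let $\Delta=\varepsilon\delta$, with $0<\varepsilon\le\min(1/2,\varepsilon_0/4)$. All alternatives have $\gamma=(\Delta,1,0,\ldots,0)^\top$. Their index is $u+\Delta$, and their direction is at least $\Delta/2$ from the null direction. In this proof put
$$a=\frac1{N\delta^2},\qquad b=\frac{\delta}{2\eta},\qquad z=\frac\delta a=N\delta^3,$$
with $b=\infty$ if $\eta=0$. By (1), $z\le\zeta\le1$ and $a\ge n/N$.

For $|u|>a$ we have $|u|>\delta\ge2\Delta$, and we define
$$A(u)=-\frac{\Phi(u+\Delta)-\Phi(u)}{u+\Delta},\qquad\text{so that}\quad|A(u)|\le\frac{\varepsilon\delta}{|u|}.$$
If $H\ge|u|$, the distribution function of $g_{A(u),H}$ at $u+\Delta$ equals $\Phi(u)$. This perturbation therefore hides the shift from the external data.

*The alternatives.* We put the same random signs into two nuisance functions, as in Robins et al. (2009). Partition the ball into $R$ pairs of cells, all cells having equal volume. Let $\sigma(x)$ take opposite values $\pm1$ on the two cells of each pair, with independent fair choices for different pairs. Set
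$$f_t=1,\qquad f_e=1+\eta\sigma/2.$$
Then (C1) and (C4) hold. Choose the error density according to the region in which $u$ falls.

1. If $|u|\le a$, use $\phi$.
2. If $a<|u|\le b$, use $g_{A(u),H(u)}$ with $H(u)=\max\{|u|,(\delta/|u|)^{1/s}\}\le1$.
3. If $|u|>\max(a,b)$, use $g_{2\sigma(x)A(u)/\eta,\,1}$.

In region 2 we have $|A|\le\varepsilon H^s$. In region 3, which is empty if $\eta=0$, we have $2|A|/\eta\le4\varepsilon$. Hence every alternative belongs to $\mathcal P_{\rm sym}$.

*Averaging over the signs.* Average the law of a single observation over $\sigma$. The covariate then has law $\mu$ in both samples, and the error densities in regions 1 and 2 are unchanged. In region 3 the averaged target error density is $\phi$, whereas the averaged external one is
$$E_\sigma\{(1+\eta\sigma/2)(\phi+2\sigma A\psi/\eta)\}=g_{A,1}.$$
So in regions 2 and 3 the averaged external law has $\mathrm{pr}(Z=1\mid x)=\Phi(u)$, exactly as under the null.

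Let $\bar P$ be the product of these averaged laws, and let $P_{\rm mix}$ be the mixture over $\sigma$ of the laws of the whole data set. Their densities agree whenever the $N$ covariates fall in distinct pairs. The complementary event has $\bar P$-probability at most $N^2/R$. Taking $R\ge4N^2$ makes the total variation distance between $P_{\rm mix}$ and $\bar P$ at most $1/4$.

*Distance from the null.* In region 1, an external observation contributes $O(\Delta^2)$ to $d_H^2$, because dichotomization cannot increase Hellinger distance. With (S.11), this gives
$$d_H^2(P_0,\bar P)\lesssim N\Delta^2a+n\Delta^2+n\int_{a<|u|\le\min(b,1)}A(u)^2H(u)\,du.$$
Each of the first two terms is at most $\varepsilon^2$. The third vanishes unless $a<\min(b,1)$. In that case it is at most
$$2n\varepsilon^2\int_a^{\min(b,1)}\Big\{\frac{\delta^2}u+\Big(\frac\delta u\Big)^{2+1/s}\Big\}du
\le2\varepsilon^2\Big\{n\delta^2\log\frac{\min(b,1)}a+na\,z^{2+1/s}\Big\}.$$

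We bound the two terms in the last braces. Since $\delta\le n^{-1/2}$, we have $\min(b,1)\le2/(1+\eta\sqrt n)$. As $a\ge n/N$, the logarithm is at most $2\ell$. Because $n\delta^2\le1/\ell$, the first term is at most 2.

For the second term, $a<b$ means that $z>2\eta$. Combined with $z\le\eta+\zeta_0$, this gives $z\le2\zeta_0$. Since $a=(Nz^2)^{-1/3}$,
$$na\,z^{2+1/s}=(z/\zeta_0)^{(4s+3)/(3s)}\lesssim1.$$

Therefore $d_H^2(P_0,\bar P)\lesssim\varepsilon^2$. For a small fixed $\varepsilon$, the total variation distance between $P_0$ and $P_{\rm mix}$ is at most $1/2$. This proves (a).

**Part (b).** Let $\Delta=\varepsilon n^{-1/2}$, and multiply both $\gamma$ and the error in the null model by $1+\Delta$. The resulting model is in $\mathcal P_{\rm sym}$ and has $\rho=1+\Delta$. The external law is unchanged. The target laws are normal, with means and standard deviations differing by at most $\Delta$. The total squared Hellinger distance is thus $O(\varepsilon^2)$, and a small $\varepsilon$ proves (b).

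**Part (c).** Let $\Delta=\varepsilon n^{-1/2}$, $\gamma=(\Delta,1,0,\ldots,0)^\top$ and $f_t=f_e=1$. Use the error density $\phi+A\psi'$, where now $A=\Phi(u)-\Phi(u+\Delta)$. It has mass one and mean zero, because $\int\psi'=0$ and $\int t\psi'(t)\,dt=-\int\psi=0$. For small $\varepsilon$ it is positive and satisfies the bounds in (C3).

Its distribution function at $u+\Delta$ is $\Phi(u+\Delta)+A=\Phi(u)$, so the external law is unchanged. Since $|A|\le\Delta$, the target sample contributes $O(\varepsilon^2)$ to $d_H^2$. This proves (c). ∎

### S.5 Proof of Theorem 3

Condition as in Section S.2. We have $\tilde\rho Q^\top\theta=(\tilde\rho/\rho)\alpha=\alpha+O(rn^{-1/2})$ and $\|J\|\lesssim\Lambda$. Hence (S.7) and (S.8) give
$$\hat g-\tilde\rho\hat JQ^\top\theta=\sum_i(\xi_i-E\xi_i)+O_p(\Lambda B).$$
Let $\Omega=\sum_iE(\xi_i\xi_i^\top)$, with smallest eigenvalue $\tau^2$. It suffices to show that
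$$\max_i\|\xi_i\|_\infty+\Big(\sum_i|E\xi_i|^2\Big)^{1/2}+\Lambda B=o(\tau).\tag{S.12}$$
Indeed, $\Omega^{-1/2}\sum_i(\xi_i-E\xi_i)$ then has covariance tending to $I$ and satisfies Lindeberg's condition. Moreover, $\Omega^{-1/2}\hat\Omega\Omega^{-1/2}$ has mean $I$, and its entries have variances at most $d\max_i\|\xi_i\|_\infty^2/\tau^2\to0$.

In both cases, (S.1), (S.4) and the bound $E(|D|\mid x)\lesssim|V|$ give $\sum_i|E\xi_i|^2\lesssim b^2/n$.

*Case (i).* For a fixed small $v_0\in(0,1/5]$ and large $n$,
$$E(D^2\mid x)=|F(u,x)-F(u-\tilde u,x)|\gtrsim|V|\quad\text{when }|V|\le v_0.$$
Since $b/a\to\infty$, applying (S.2) to the target terms gives
$$\tau^2\gtrsim\frac1n\int_0^{v_0b}\frac{v\,dv}{(a+v)^2}\gtrsim\frac\Lambda n.$$
Also $|\xi_i|\lesssim1/(na)\le n^{-1/2}$. With (S.9), the left side of (S.12) is $O(n^{-1/2})$. This is $o(\tau)$ because $\Lambda\to\infty$.

*Case (ii).* Write $a_2=(N\zeta^2)^{-1/3}$, so that $a=b=\nu a_2\ge N^{-1/3}\ge r$. Since $(Z-\frac12)^2=\frac14$, applying (S.2) to the external terms gives
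$$\tau^2\gtrsim1/(Na)=\delta_2^2/\nu.$$
The external summands are $O\{1/(Na)\}=o(\tau)$. By (S.10), applied with $a_2$, the target summands are $O\{1/(nh)\}=O(\delta_2)$, and $b/\sqrt n\le a_2\zeta=\delta_2$. Further,
$$rh_J^s\le N^{-1/3}\zeta\nu^{-1/2}\le\delta_2,$$
and the other terms of $B$ are $O(\delta_2)$ as in Section S.3. Since $\nu\to0$, we have $\delta_2=o(\tau)$, which proves (S.12).

Finally, (S.6) gives $\|\hat J^{-1}\|\,\|\hat\Omega\|^{1/2}=O_p(S)$. On the cap $\vartheta^\top\tilde\theta\ge1/2$, the unit vector $\vartheta$ is a Lipschitz function of $Q^\top\vartheta$. Hence $\mathcal C$ has diameter $O_p(S)$. We have $S\lesssim\delta_1$ in case (i) and $S\lesssim\nu^{-1/2}\delta_2$ in case (ii). ∎

## References

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* **10**, 647–671.

Chen, X., Gao, W. Y. and Wen, L. (2025). ReLU-based and DNN-based generalized maximum score estimators. Cowles Foundation Discussion Paper 2476.

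Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* **60**, 505–531.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* **18**, 191–219.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* **110**, 1041–1054.

Li, X. and Li, S. (2025). Efficient inference for time-to-event outcomes by integrating right-censored and current status data. arXiv:2508.10357.

Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. *Journal of Econometrics* **27**, 313–333.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2019). Optimal linear discriminators for the discrete choice model in growing dimensions. arXiv:1903.10063.

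Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wang, L., Ma, Y. and Zhao, J. (2025). Borrowing information from an unidentifiable model: guaranteed efficiency gain with a dichotomized outcome in the external data. arXiv:2501.06360.

Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.

Zhou, L. and Yang, Y. (2025). On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009.
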